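\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\mx}[1]{[#1]}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The golden ratio governs the complexity of\\
bilevel linear optimization and of big-M verification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
  The classical mixed-integer reformulation of a bilevel linear
  optimization problem spends one binary variable on each of the~$m$
  inequalities of the follower. We show that the number actually needed
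  is $m\log_2\varphi+O(\log m)\approx 0.694\,m$, where~$\varphi$ is the
  golden ratio. It is attained by a KKT-based reformulation of
  polynomial size, and no mixed-integer convex formulation of any size
  does better in the worst case. Conversely, a follower with~$m$
  inequalities can simulate that many binary variables. Bilevel linear
  optimization can be solved in time~$\varphi^m$ times a polynomial,
  and we deduce that no smaller base is possible under the Strong
  Exponential Time Hypothesis. We prove the same tight bound for
  verifying that a ``big M'' cuts off no dual vertex, for the optimal
  vertex problem, for testing degeneracy, and for counting the vertices
  of a polytope.
\end{abstract}

\section{Introduction}

Our subject is the optimistic bilevel linear optimization problem
\begin{equation}\label{blp}\tag{BLP}
\begin{array}{ll}
  \min & \, c^\top x+d^\top y\\
  \textnormal{~s.t.} & Ax+By \le a\\
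  & y \in S(x):=\text{argmin}\;\{ q^\top \bar y\mid Tx+W\bar y=h,~\bar y\ge 0\}\;,
\end{array}
\end{equation}
in which the leader chooses~$x\in\R^n$ and the follower answers
with~$y\in\R^m$. All data are integer, and~$L$ denotes their encoding
length. We assume that~$W\in\Z^{r\times m}$ has rank~$r$, since
dependent equations can be passed on to the leader, and
that~$1\le r<m$, since otherwise~\eqref{blp} is a linear program. We
call~$(m,r)$ the \emph{format} of the instance. The main parameter
is~$m$, the number of inequalities of the follower. If the follower is
instead given by~$m$ inequalities in free variables, with a matrix of
full column rank, then using the slacks as variables leads to the above
form with the same~$m$. The decision version of~\eqref{blp} asks for a
feasible solution whose value is at most a given number.

A feasible answer~$y$ of the follower is optimal if and only if some
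point~$\lambda$ of the dual polyhedron
\begin{equation}\label{dualpoly}\tag{D}
  D=\{\lambda\in\R^r\mid W^\top\lambda\le q\}
\end{equation}
satisfies~$y^\top(q-W^\top\lambda)=0$. Since the work of Fortuny-Amat
and McCarl~\cite{fortuny81}, it has been standard to express these
Karush-Kuhn-Tucker (KKT) conditions by
\begin{equation}\label{classical}
  0\le y\le M_p\,z,\quad 0\le q-W^\top\lambda\le M_d\,({\bf 1}-z),\quad z\in\{0,1\}^m\;.
\end{equation}
Buchheim~\cite{buchheim23} proved that suitable constants~$M_p$
and~$M_d$ can be computed in polynomial time, and that the decision
version of~\eqref{blp} lies in NP, with a basis of~$W$ as certificate.
In the opposite direction, \eqref{blp} is strongly
NP-hard~\cite{hansen92}, and Audet et al.~\cite{audet97} model a binary
variable by a follower with two inequalities. Bilevel and mixed-binary
linear optimization can thus be translated into each other. However, a
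round trip doubles the number of binary variables, which squares the
worst-case cost of enumeration.

The complexity of~\eqref{blp} in terms of the size of the follower has
been studied by Deng~\cite{deng98}, by Ketkov and
Prokopyev~\cite{ketkov25}, and most recently by Buchheim and
Duer~\cite{duer26}. The latter obtain fixed-parameter tractability
in~$m$ by enumerating~$2^m$ active sets, and they prove W[P]-hardness
for the parameters~$r$ and~$m-r$. These results do not say how many
binary variables a follower really requires, nor what the best possible
dependence of the running time on~$m$ is.

We answer both questions. Let~$\varphi=(1+\sqrt5)/2$
and~$\gamma=\log_2\varphi=0.6942\ldots$, and define
$$U(m,r):=\binom{m-\lceil r/2\rceil}{\lfloor r/2\rfloor}\;.$$
By McMullen's upper bound theorem~\cite{mcmullen70}, the largest number
of vertices of an $r$-dimensional polytope with~$m$ facets lies
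between~$U(m,r)$ and~$2U(m,r)$. The maximum of~$U(m,r)$ over~$r$
is~$\varphi^m$ up to a factor~$O(m)$. We show that a follower of
format~$(m,r)$ can be replaced by~$\log_2U(m,r)+O(\log m)$ binary
variables in a formulation of polynomial size, and that it can in turn
replace~$\lfloor\log_2U(m,r)\rfloor$ binary variables in an arbitrary
mixed-binary linear problem. So neither classical translation is
optimal, and the correct rate in both directions is~$\gamma$ binary
variables per inequality. It follows that~$\varphi$ is the best
possible base of an algorithm for~\eqref{blp} under the Strong
Exponential Time Hypothesis (SETH) of Impagliazzo and
Paturi~\cite{ip01}. This hypothesis states that for
every~$\varepsilon>0$ there is a~$k$ such that $k$-SAT with~$N$
variables cannot be decided in time~$O((2-\varepsilon)^N)$.

That~$\varphi^m\poly(L)$ time suffices is a consequence of classical
results on vertex enumeration. These also yield a formulation with few
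binary variables, by numbering the vertices of~$D$ and using a
logarithmic encoding as in~\cite{vielma11}, but that formulation has
exponential size. Our contributions are the formulation of polynomial
size and the matching lower bounds. The geometric ideas behind them come
from proofs of the upper bound
theorem~\cite{clarkson93,mcmullen70,seidel95} and from cyclic
polytopes~\cite{gale63}.

We then turn to the constant~$M_d$. Kleinert et al.~\cite{kleinert20}
showed that, unless P\,$=$\,NP, one cannot verify in polynomial time
that a given~$M_d$ cuts off no vertex of~$D$. Their proof uses the
optimal vertex problem (OVP) of Fukuda et al.~\cite{fukuda97}, and the
closing remark of~\cite{buchheim23} suggests that OVP and~\eqref{blp}
are hard for the same reason. We give this a quantitative meaning: under
SETH, the optimal base for big-M verification and for OVP is
again~$\varphi$. This needs a different reduction, since there is no
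leader whose constraints could hold the clauses of a formula. The
reduction also gives the optimal base for testing degeneracy and for
counting vertices. These two problems have long been known to be
hard~\cite{ckm82,dyer83,linial86}, but we are not aware of earlier tight
exponential bounds for them.

The reformulation is constructed in Section~\ref{sec_upper}, its
optimality and the complexity of~\eqref{blp} are established in
Section~\ref{sec_lower}, and verification is treated in
Section~\ref{sec_verify}.

\section{Reformulation with few binary variables}\label{sec_upper}

A \emph{formulation} of a set~$X$ \emph{with~$\ell$ binary variables}
is a system of rational linear inequalities in variables~$(x,w,u)$ such
that~$x\in X$ if and only if the system is satisfied for some real
vector~$w$ and some~$u\in\{0,1\}^\ell$. For an integer~$R\ge 1$,
let~$F_R$ be the set of feasible solutions~$(x,y)$ of~\eqref{blp}
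with~$\|x\|_\infty\le R$. As shown in~\cite{buchheim23}, one can compute
in polynomial time a value~$R$ such that~$F_R$ contains an optimal
solution whenever there is one. Our goal is therefore a formulation
of~$F_R$.

Throughout this section we write~$\rho:=\lfloor r/2\rfloor$
and~$\nu:=m-r$, so that~$U(m,r)=\binom{\rho+\nu}{\rho}$.
Following~\cite{buchheim23}, we let~$\mx X$ be the largest absolute
value of an entry of~$X$. We will use twice that a nonzero univariate
integer polynomial has no root at an integer that exceeds the absolute
values of all its coefficients. The golden ratio enters through the
following well-known estimate.

\begin{lemma}\label{lem_fib}
  We have~$U(m,r)\le\varphi^m$. For every~$m\ge3$, there is an
  even~$r$ with~$2\le r<m$ and~$U(m,r)\ge\varphi^m/(2m)$.
\end{lemma}
\begin{proof}
  As~$\varphi^{-2}+\varphi^{-1}=1$, the binomial theorem
  gives~$U(m,r)\,\varphi^{-2\rho-\nu}\le1$, and~$2\rho+\nu\le m$. The
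  sum of~$\binom{m-j}{j}$ over~$0\le j\le m/2$ is the $(m+1)$-st
  Fibonacci number, which is at least~$\varphi^{m-1}$. The sum has at
  most~$m$ terms, and for~$m\ge3$ its largest term has~$0<j<m/2$.
\end{proof}

In~\eqref{classical}, the vector~$z$ has to decide every
complementarity pair. Our aim is a system in which a large part of~$z$
may be chosen arbitrarily. The underlying observation is familiar from
the upper bound theorem~\cite{mcmullen70,seidel95}: with respect to a
fixed generic direction, each vertex of a simple $r$-dimensional
polyhedron is the highest or the lowest point of a face of dimension at
least~$r/2$. It thus suffices to prescribe half of the tight
inequalities at the vertex and to let a linear program find the others.
Since the direction is fixed, optimality in this linear program can be
expressed by linear constraints.

We first choose the direction~$g$ and a constant~$M$. Let
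$$\Delta:=r!\,\mx W^r,\qquad K:=\mx h+nR\,\mx T,\qquad
g_i:=(r\Delta^2K+1)(\Delta+1)^{i-1}\quad(i=1,\dots,r)\;,$$
and let~$M:=2r^2\Delta(\mx q+1)(\mx W+\mx g)$. All these numbers have
encoding length polynomial in~$L+\log R$. Consider the system
\begin{subequations}\label{new}
  \begin{align}
    & Ax+By\le a,~~\|x\|_\infty\le R,~~Tx+Wy=h,~~y\ge0\label{new:primal}\\
    & 0\le q-W^\top\lambda\le M({\bf 1}-z)\label{new:dual}\\
    & Wv=(1-2z_0)\,g,~~y\le v+Mz\label{new:ref}\\
    & q^\top v-g^\top\lambda\le Mz_0,~~q^\top v+g^\top\lambda\le M(1-z_0)\label{new:gap}
  \end{align}
\end{subequations}
in the continuous variables~$x$, $y$, $\lambda$, and~$v\in\R^m$ and the
binary variables~$z\in\{0,1\}^m$ and~$z_0\in\{0,1\}$. A
\emph{pattern} is a pair~$(\cV,\cN)$ of disjoint subsets
of~$\{1,\dots,m\}$ with~$|\cV|\le\rho$ and~$|\cN|=\nu$. We say that~$z$
\emph{matches} the pattern if it is one on~$\cV$ and zero on~$\cN$.

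\begin{lemma}\label{lem_kkt}
  Every solution of~\eqref{new} satisfies~$(x,y)\in F_R$. Conversely,
  for every~$(x,y)\in F_R$ there is a pattern such that~$(x,y,z)$
  extends to a solution of~\eqref{new} for each~$z$ matching this
  pattern.
\end{lemma}
\begin{proof}
  Take a solution of~\eqref{new} and put~$s:=q-W^\top\lambda$
  and~$\sigma:=1-2z_0$. From~\eqref{new:dual} we get~$s\ge0$
  and~$s^\top z=0$. From~\eqref{new:ref} and~\eqref{new:gap} we
  get~$s^\top v=q^\top v-\sigma g^\top\lambda\le0$. Therefore
  $$0\le s^\top y\le s^\top v+Ms^\top z\le0\;.$$
  So~$y$ and~$\lambda$ are complementary, and~$(x,y)\in F_R$.

  Now let~$(x,y)\in F_R$. Since~$W$ has rank~$r$, the dual of the
  follower's problem has an optimal vertex~$\lambda$. Hence there is a
  basis~$\cB$ of~$W$ such that~$s:=q-W^\top\lambda$ satisfies~$s\ge0$,
  $s_\cB=0$, and~$s^\top y=0$. Let~$\cN$ be the complement of~$\cB$.
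  The rows of the adjugate of~$W_\cB$ are nonzero integer vectors with
  entries of absolute value at most~$\Delta$. The product of such a row
  with the vector~$((\Delta+1)^{i-1})_{i}$ is thus a nonzero integer.
  Using~$1\le|\det W_\cB|\le\Delta$, we obtain
  \begin{equation}\label{generic}
    |(W_\cB^{-1}g)_j|\;\ge\;\frac{r\Delta^2K+1}{\Delta}\;>\;r\Delta K
    \;\ge\;|(W_\cB^{-1}(h-Tx))_j|\qquad\text{for all }j\in\cB\;.
  \end{equation}
  In particular, no entry of~$W_\cB^{-1}g$ vanishes. We can therefore
  choose~$\sigma=1-2z_0\in\{1,-1\}$ such that
  $$\cV:=\{j\in\cB\mid\sigma\,(W_\cB^{-1}g)_j<0\}$$
  has at most~$\rho$ elements. Then~$(\cV,\cN)$ is a pattern. Let~$z$
  match it, and define~$v:=y+e$, where
  $$e_\cB:=W_\cB^{-1}\big(\sigma g-(h-Tx)\big),\qquad e_\cN:=0\;.$$

  We check the constraints. From~$\lambda=W_\cB^{-\top}q_\cB$ we
  get~$\mx\lambda\le r\Delta\mx q$, hence~$\mx s\le M$
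  and~$2|g^\top\lambda|\le M$. As~$s_\cB=0$ and~$z_\cN=0$, this
  gives~\eqref{new:dual}. By construction, $Wv=\sigma g$.
  By~\eqref{generic}, the vector~$e$ is negative only on~$\cV$,
  where~$z$ is one, and~$\mx e\le2r\Delta\mx g\le M$. This
  gives~\eqref{new:ref}. Finally, $s^\top v=s^\top y+s^\top e=0$, which
  means~$q^\top v=\sigma g^\top\lambda$. So the inequality
  in~\eqref{new:gap} with right hand side zero holds with equality, and
  the other one has left hand side~$2\sigma g^\top\lambda\le M$.
\end{proof}

Note that~$y$ need not be a basic solution in this proof, and that no
nondegeneracy or boundedness of the follower's problem was assumed.

By Lemma~\ref{lem_kkt}, we may restrict~$z$ to any family of vectors
that matches all patterns. Call a map~$E\colon\{0,1\}^\ell\to\{0,1\}^m$
\emph{covering} if its image is such a family. Families of this kind are
known as separating families or lopsided universal
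sets~\cite{fomin16,naor95}. We need to compute each member from its
index in polynomial time, so we include two constructions by standard
techniques.

\begin{lemma}\label{lem_cover}
  There is a Boolean circuit of size polynomial in~$m$ that computes a
  covering map with~$\ell\le\log_2U(m,r)+2\log_2m+6$, and a randomized
  polynomial-time algorithm finds one with probability at
  least~$1-2^{-m}$. A circuit for a covering map
  with~$\ell\le\log_2U(m,r)+O(m\log\log m/\log m)$ can be found in
  deterministic polynomial time.
\end{lemma}
\begin{proof}
  Write~$U:=U(m,r)$ and~$p:=\rho/(\rho+\nu)$. The most likely value of
  a binomial distribution with parameters~$\rho+\nu$ and~$p$ is~$\rho$,
  so that
  \begin{equation}\label{mode}
    p^\rho(1-p)^\nu\;\ge\;\frac{1}{(\rho+\nu+1)\binom{\rho+\nu}{\rho}}\;\ge\;\frac1{mU}\;.
  \end{equation}
  Let~$t:=\lceil\log_2(2m^2)\rceil$ and~$\bar p:=\lceil2^tp\rceil/2^t$.
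  Since~$1-p\ge1/m$, we have~$1-\bar p\ge(1-p)(1-\frac1{2m})$. A vector
  whose entries are independently one with probability~$\bar p$ thus
  matches a given pattern with probability at least~$1/(2mU)$.

  Let~$\ell_0:=\lceil\log_2(4mU)\rceil$ and choose affine
  maps~$f_1,\dots,f_m\colon\F_2^{\ell_0}\to\F_2^t$ independently and
  uniformly at random. Set~$E_0(u)_j:=1$ if~$f_j(u)$, read as a binary
  number, is less than~$2^t\bar p$, and~$E_0(u)_j:=0$ otherwise. The
  vectors~$E_0(u)$ are pairwise independent and have the distribution
  just described. The number of those matching a given pattern has
  mean~$\mu\ge2$ and variance at most~$\mu$. By Chebyshev's inequality,
  it is zero with probability at most~$1/2$. Now take~$2^{\ell_1}$
  independent copies of~$E_0$, where~$\ell_1:=\lceil\log_2(3m)\rceil$,
  and use~$\ell_1$ further input bits to select a copy. There are at
  most~$3^m$ patterns, so the resulting map fails to be covering with
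  probability at most~$3^m2^{-3m}\le2^{-m}$. Moreover,
  $\ell_0+\ell_1\le\log_2U+2\log_2m+6$.

  For the deterministic construction, split~$\{1,\dots,m\}$
  into~$\lceil m/\beta\rceil$ blocks of size at
  most~$\beta:=\lceil\log_2m\rceil$. A pattern induces in block~$i$ a
  pair of disjoint sets, whose sizes~$(\rho_i,\nu_i)$ we call its type.
  Fix a block and a type. By the first inequality in~\eqref{mode} and
  averaging, for every collection of pairs of this type, some binary
  vector on the block matches a fraction of at least
  $$\pi_i:=\Big((\beta+1)\tbinom{\rho_i+\nu_i}{\rho_i}\Big)^{-1}$$
  of them. There are at most~$3^\beta<e^{2\beta}$ pairs. Choosing
  vectors greedily, we thus obtain a list of at most~$2\beta/\pi_i$
  vectors that matches all of them. All lists are computed
  in time~$m2^{O(\beta)}=\poly(m)$.

  The map~$E$ reads its input block by block. It first reads a type and
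  then a position in the corresponding list, and it outputs the vector
  found there. Surplus bits are ignored, and invalid inputs are mapped
  to zero. To match a given pattern, we need at most
  $$\sum_i\Big(\log_2\tbinom{\rho_i+\nu_i}{\rho_i}+O(\log\beta)\Big)
  \;\le\;\log_2U+O(m\log\beta/\beta)$$
  input bits,
  because~$\prod_i\binom{\rho_i+\nu_i}{\rho_i}\le\binom{|\cV|+\nu}{|\cV|}\le U$.
  As~$E$ can be evaluated in polynomial time, a circuit for it can be
  built in polynomial time.
\end{proof}

Circuits can be modeled without any integrality constraints other than
those on their inputs. Each gate receives a continuous variable~$w$,
and we impose
\begin{equation}\label{gates}
  w=1-w'~\text{ if }~w=\neg w',\qquad
  \max\{0,w'+w''-1\}\le w\le\min\{w',w''\}~\text{ if }~w=w'\wedge w''\;.
\end{equation}
For binary inputs, these linear constraints force every gate variable
to take its Boolean value.

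\begin{theorem}\label{theo_upper}
  The set~$F_R$ has a formulation of encoding length polynomial
  in~$L+\log R$ with at most
  $$\log_2U(m,r)+2\log_2m+7\;\le\;\gamma m+O(\log m)$$
  binary variables, which a randomized polynomial-time algorithm finds
  with probability at least~$1-2^{-m}$. A formulation with at
  most~$\log_2U(m,r)+o(m)\le\gamma m+o(m)$ binary variables can be
  computed in deterministic polynomial time.
\end{theorem}
\begin{proof}
  Take a circuit for a covering map~$E$ from Lemma~\ref{lem_cover}.
  In~\eqref{new}, declare~$z$ continuous and add the
  constraints~\eqref{gates} expressing~$z=E(u)$. The only binary
  variables are~$u$ and~$z_0$. In every solution~$z$ is binary, and
  every pattern is matched for some choice of~$u$. By
  Lemma~\ref{lem_kkt}, we have a formulation of~$F_R$. The bounds in
  terms of~$\gamma$ follow from Lemma~\ref{lem_fib}.
\end{proof}

If the random construction fails, the system still describes a subset
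of~$F_R$. We stress that Theorem~\ref{theo_upper} concerns the number of
binary variables only. The constant~$M$ is very large, and we make no
claim about the strength of the continuous relaxation.

\section{Optimality of the golden ratio}\label{sec_lower}

We next prove a converse of Theorem~\ref{theo_upper}. The follower in
our construction solves a discrete moment problem, whose dual feasible
bases were described by Pr\'ekopa~\cite{prekopa90} and correspond to
Gale's evenness condition for cyclic polytopes~\cite{gale63}. Von
Stengel~\cite{stengel99} used these polytopes to construct bimatrix
games with many equilibria. The plan of forcing a vector to be binary
through the follower's optimal value, and then feeding it into a
circuit, also underlies the W[P]-hardness proofs in~\cite{duer26}. The
point here is that no capacity of the follower is wasted.

\begin{theorem}\label{theo_converse}
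  Let~$2\le r<m$, and let a set~$X$ be given by a formulation
  with~$\ell\le\log_2U(m,r)$ binary variables. In time polynomial in~$m$
  and in the size of this formulation, one can construct
  \begin{itemize}
  \item[(a)] an instance of~\eqref{blp} of format~$(m,r)$ whose feasible
    set projects onto~$X$, and
  \item[(b)] an instance of~\eqref{blp} of format~$(m,r)$ with~$B=0$
    and~$d=-q$ that has a feasible solution of value at most zero if and
    only if~$X\neq\emptyset$.
  \end{itemize}
\end{theorem}
\begin{proof}
  If~$r$ is odd, then~$U(m,r)=U(m-1,r-1)$, and we can use the
  construction for format~$(m-1,r-1)$ together with the equation~$y_m=0$.
  So let~$r=2\rho$. The leader receives variables~$\xi\in[0,1]^m$
  with~$\sum_j\xi_j=r$, and the follower solves
  \begin{equation}\label{moment}
    \min\Big\{\sum_{j=1}^mj^{\,r}y_j~\Big|~\sum_{j=1}^mj^{\,i}y_j=\sum_{j=1}^mj^{\,i}\xi_j
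    ~~(i=0,\dots,r-1),~~y\ge0\Big\}\;.
  \end{equation}
  This problem has format~$(m,r)$. The point~$y=\xi$ is feasible, and
  the equation for~$i=0$ makes the feasible set bounded. Hence an
  optimal solution~$y$ exists, and~$q^\top\xi-q^\top y\ge0$. Equality
  holds exactly if~$\xi$ is itself optimal for~\eqref{moment}, in which
  case we call~$\xi$ \emph{stable}.

  The dual slacks of~\eqref{moment} have the
  form~$j^{\,r}-\sum_{i<r}\lambda_ij^{\,i}$. By complementary slackness,
  $\xi$ is stable if and only if some monic polynomial of degree~$r$ is
  non-negative on~$\{1,\dots,m\}$ and vanishes on the support of~$\xi$.
  Such a polynomial has at most~$r$ roots. Since~$\xi\le{\bf 1}$
  and~$\sum_j\xi_j=r$, every stable vector is binary.

  Call~$\xi\in\{0,1\}^m$ a \emph{word} if it is a concatenation
  of~$\rho$ letters~$11$ and~$m-r$ letters~$0$. There
  are~$\binom{m-\rho}{\rho}=U(m,r)$ words. If the letters~$11$ of a word
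  start at the positions~$j_1,\dots,j_\rho$, then the
  polynomial~$\prod_i(t-j_i)(t-j_i-1)$ is non-negative on the integers
  and vanishes on the support. So every word is stable.

  Define~$\Psi\colon\{0,1\}^m\to\{0,1\}^\ell$ by mapping each word to
  the last~$\ell$ bits of its lexicographic rank among all words, and
  all other vectors to zero. The rank is a sum of at most~$m$ binomial
  coefficients that can be read off the word, so~$\Psi$ is computable in
  polynomial time. Since~$2^\ell\le U(m,r)$, it maps the words
  onto~$\{0,1\}^\ell$. We add to the upper level the given formulation
  of~$X$, with its binary variables~$u$ declared continuous, and the
  constraints~\eqref{gates} of a circuit expressing~$u=\Psi(\xi)$.

  For~(a), we also add the constraint~$q^\top\xi-q^\top y\le0$. It says
  that~$\xi$ is stable. Hence~$u$ is binary in every feasible solution,
  and every binary~$u$ is available. For~(b), we instead let the leader
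  minimize~$q^\top\xi-q^\top y$.
\end{proof}

Together with the parity argument of Lubin et al.~\cite{lubin22}, this
shows that Theorem~\ref{theo_upper} is optimal for every format, up to
the additive term~$O(\log m)$. The lower bound is unconditional, and it
allows general integer variables and arbitrary convex constraints.

\begin{theorem}\label{theo_integer}
  For all~$2\le r<m$, there is an instance of~\eqref{blp} of
  format~$(m,r)$ with a bounded feasible set~$F$ and the following
  property. If~$F$ is a projection of~$C\cap(\R^p\times\Z^{\ell'})$ for
  some convex set~$C$, then~$\ell'\ge\lfloor\log_2U(m,r)\rfloor$. For
  suitable~$r$, this means~$\ell'\ge\gamma m-\log_2m-2$.
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{theo_converse}(a) to~$X=\{0,1\}^\ell$
  with~$\ell=\lfloor\log_2U(m,r)\rfloor$. For each point of~$X$, choose
  a preimage in~$C\cap(\R^p\times\Z^{\ell'})$. If~$\ell'<\ell$, then the
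  integer coordinates of two of these preimages agree modulo two. Their
  midpoint belongs to~$C\cap(\R^p\times\Z^{\ell'})$ but projects to a
  point outside~$X$, a contradiction. The last claim follows from
  Lemma~\ref{lem_fib}.
\end{proof}

We now consider running times. Recall that all vertices of the
polyhedron~\eqref{dualpoly} can be listed in time~$U(m,r)\poly(L)$.
Indeed, after the usual lexicographic perturbation of~$q$, the
polyhedron is simple. Making it bounded by one further inequality, we
see from the upper bound theorem~\cite{mcmullen70} that it has at
most~$2U(m+1,r)\le2mU(m,r)$ feasible bases. Reverse
search~\cite{avis00,avis92} spends polynomial time on each of them.

\begin{theorem}\label{theo_time}
  The following statements hold.
  \begin{itemize}
  \item[(a)] Problem~\eqref{blp} can be solved in
    time~$U(m,r)\poly(L)\le\varphi^m\poly(L)$.
  \item[(b)] For every~$\alpha>0$, the decision version of~\eqref{blp}
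    can be solved in time~$\varphi^{\alpha m+o(m)}\poly(L)$ if and only
    if the feasibility of linear systems with~$\ell$ binary and
    arbitrarily many continuous variables can be decided in
    time~$2^{\alpha\ell+o(\ell)}$ times a polynomial in the input size.
  \item[(c)] Under SETH, there is no~$\varepsilon>0$ such that the
    decision version of~\eqref{blp} can be solved in
    time~$(\varphi-\varepsilon)^m\poly(L)$, even if~$B=0$ and~$d=-q$.
  \end{itemize}
\end{theorem}
\begin{proof}
  For~(a), list the vertices~$\lambda$ of~$D$. For each of them,
  minimize~$c^\top x+d^\top y$ subject to the linear constraints of both
  levels and~$y^\top(q-W^\top\lambda)=0$. The feasible sets of these
  linear programs together form the feasible set of~\eqref{blp}.

  For the ``if'' part of~(b), add the bound on the objective value to
  the leader's constraints, replace the objective by zero, and apply the
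  deterministic part of Theorem~\ref{theo_upper}. For the ``only if''
  part, note that Lemma~\ref{lem_fib} provides for each~$\ell$ a format
  with~$\log_2U(m,r)\ge\ell$ and~$m\le\ell/\gamma+O(\log\ell)$, and
  apply Theorem~\ref{theo_converse}(b).

  A formula in conjunctive normal form with~$N$ variables is a linear
  system with~$N$ binary variables. If~$\varphi-\varepsilon\le\varphi^\alpha$
  with~$0<\alpha<1$, the last reduction turns an algorithm as in~(c)
  into an algorithm for $k$-SAT with running time~$2^{\alpha N+o(N)}$
  for every~$k$. This contradicts SETH.
\end{proof}

The bound in~(a) is also tight for each fixed ratio of~$r$ to~$m$. Along
the formats with~$r=\lceil\vartheta m\rceil$, for a fixed
rational~$\vartheta\in(0,1)$, the number~$U(m,r)$ grows exponentially,
and by a factor of at most~$m$ in each step. For every large~$N$, one of
these formats thus has~$m=O(N)$ and~$2^N\le U(m,r)\le m2^N$. As above,
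SETH then rules out the running time~$U(m,r)^{1-\varepsilon}\poly(L)$ on
these formats.

\section{Verification of big-M bounds}\label{sec_verify}

A constant~$M_d$ is safe to use in~\eqref{classical} if it bounds the
dual slacks at all vertices of~$D$. This is the first of the two
criteria examined in~\cite{kleinert20}, and the constant computed
in~\cite{buchheim23} satisfies it. Checking the criterion for a given
constant is the following problem.

\medskip

\underbar{Big-M verification}\\[-4ex]
\begin{tabbing}
  Given: \, \= A polyhedron~$D=\{\lambda\in\R^r\mid W^\top\lambda\le q\}$ with~$m$ inequalities and a number~$M_d\in\Q$.\\[1.5ex]
  Task: \> Decide whether~$\mx{q-W^\top\lambda}\le M_d$ for every vertex~$\lambda$ of~$D$.
\end{tabbing}
The related problem OVP asks whether a given linear function exceeds a
given threshold at some vertex of a possibly unbounded polyhedron~$D$.

For a tight lower bound, almost all of the~$m$ inequalities must be spent
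on creating vertices, and none are left for encoding clauses. We
therefore take a product of polytopes with many vertices and deform it,
in the spirit of Amenta and Ziegler~\cite{amenta99}, so that each factor
rescales some of the later ones. This costs no additional inequalities.
The value of a single linear function at a vertex becomes a sum over
paths in a digraph, and we arrange for this value to reveal whether a
clause is violated.

\begin{lemma}\label{lem_deform}
  Fix integers~$k\ge2$ and~$\Gamma\ge1$ and a number~$\eta>0$. Given a
  $k$-CNF formula~$\Phi$ with~$N$ variables, each occurring in at
  most~$\Gamma$ clauses, one can compute in polynomial time a
  polytope~$Q=\{\lambda\in\R^r\mid H\lambda\le b\}$ described
  by~$m\le(1+\eta)N/\gamma+O(1)$ inequalities, an affine function~$f$,
  and finite sets~$\cT^+\subseteq\cT\subseteq\Q$ such that
  \begin{itemize}
  \item[(i)] at most~$r$ inequalities are tight at any point of~$Q$,
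    with equality exactly at the vertices,
  \item[(ii)] $f(\lambda)\in\cT$ for every vertex~$\lambda$ of~$Q$, and
  \item[(iii)] $\Phi$ is satisfiable if and only if~$f(\lambda)\in\cT^+$
    for some vertex~$\lambda$ of~$Q$.
  \end{itemize}
\end{lemma}
\begin{proof}
  In this proof, a constant is a number that depends only on~$k$,
  $\Gamma$, and~$\eta$. We may assume that~$\Phi$ has no empty clause.

  \emph{The factors.} The polar of a cyclic $r_0$-polytope with~$m_0$
  vertices is a simple polytope with~$m_0$ facets and at
  least~$U(m_0,r_0)$ vertices~\cite{gale63}. By Lemma~\ref{lem_fib}, we
  can therefore fix an integer~$\beta$ and a simple rational
  polytope~$P=\{v\in\R^{r_0}\mid Gv\le p\}$ with at least~$2^\beta$
  vertices, described by its~$m_0\le(1+\eta)\beta/\gamma$ facets. After
  translating~$P$, there is a rational vector~$\zeta$ such
  that~$\zeta^\top v$ takes distinct positive integer values at the
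  vertices. Let~$Z$ be the set of these values, and let~$v(z)$ be the
  vertex with value~$z\in Z$. The system~$Gv\le wp$ describes the cone
  $${\cal C}:=\{w\cdot(v',1)\mid v'\in P,~w\ge0\}\;.$$
  Indeed, $Gv\le0$ implies~$v=0$ because~$P$ is bounded. A solution
  with~$w<0$ would give~$G(v'-v/w)\le0$, and hence~$v'=v/w$, for
  all~$v'\in P$, which is impossible.

  \emph{The digraph.} Distribute the variables of~$\Phi$
  over~$n_0:=\max\{2,\lceil N/\beta\rceil\}$ groups of size at
  most~$\beta$. For each group, fix a surjection from~$Z$ onto its truth
  assignments. Then each~$z\in Z^{n_0}$ defines an assignment of~$\Phi$,
  and all assignments arise in this way. The \emph{scope} of a clause is
  the set of groups containing its variables. If this is a single group,
  we add the cyclically next one. So each scope has between~$2$ and~$k$
  elements, and each group lies in the scopes of at most~$2\beta\Gamma$
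  clauses.

  By greedy coloring, we give each group~$i$ a \emph{level}~$l(i)$, out
  of a constant number of levels, such that groups in a common scope
  have different levels. We order every scope~$(i_1,\dots,i_s)$ by
  increasing level. The \emph{description} of a clause consists of the
  levels~$l(i_1),\dots,l(i_s)$ and the set of
  tuples~$(z_{i_1},\dots,z_{i_s})\in Z^s$ that violate it. There are only
  constantly many descriptions. By a second greedy coloring, we can thus
  give each clause one of constantly many \emph{colors}, such that
  clauses of the same color have disjoint scopes and the same
  description. Let~$\Lambda$ be a constant such that all levels and
  colors lie in~$\{1,\dots,\Lambda\}$.

  Form a digraph on the groups by inserting, for each clause, the
  path~$i_1\to\dots\to i_s$ through its scope. Its arcs receive the
  color of the clause, and parallel arcs are kept. Levels increase along
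  arcs, so every directed path has at most~$\Lambda$ nodes. As all
  degrees are bounded by a constant, the total number~$N_0$ of directed
  paths, including single nodes, is~$O(N)$.

  \emph{The polytope.} Let~$\theta_1,\dots,\theta_\Lambda$
  and~$\kappa_1,\dots,\kappa_\Lambda$ be positive integers, to be chosen
  below. For an arc~$e$, let~$c(e)$ be its color. Define~$Q$ in the
  variables~$(v_i,w_i)\in\R^{r_0}\times\R$, $i=1,\dots,n_0$, by
  \begin{subequations}\label{deformed}
    \begin{align}
      & Gv_i\le w_i\,p\label{deformed:cone}\\
      & \theta_{l(i)}w_i+\zeta^\top v_i=1+\sum_{e=(j,i)}\kappa_{c(e)}\,w_j\;,\label{deformed:eq}
    \end{align}
  \end{subequations}
  where the sum runs over the arcs entering~$i$. Let~$f:=\sum_iw_i$.
  There are~$m=n_0m_0\le(1+\eta)N/\gamma+2m_0$ inequalities.
  On~$\cal C$ we have~$w\ge0$ and~$\zeta^\top v\ge0$. By induction on the
  level, \eqref{deformed:eq} therefore bounds every~$w_i$, and~$Q$ is
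  bounded. Moreover, the right hand side of~\eqref{deformed:eq} is at
  least one, so~$w_i>0$ on~$Q$.

  Since~$P$ is simple, at most~$r_0$ of the
  inequalities~\eqref{deformed:cone} are tight for each~$i$, with
  equality exactly if~$v_i=w_iv(z_i)$ for some~$z_i\in Z$. At a vertex
  of~$Q$, at least~$n_0(r_0+1)-n_0=n_0r_0$ inequalities are tight, so
  equality holds for all~$i$. Conversely, fix any~$z\in Z^{n_0}$. Setting
  the corresponding inequalities to equality gives~$v_i=w_iv(z_i)$,
  and~\eqref{deformed:eq} becomes
  \begin{equation}\label{recursion}
    w_i=\frac1{\theta_{l(i)}+z_i}\Big(1+\sum_{e=(j,i)}\kappa_{c(e)}\,w_j\Big)\;.
  \end{equation}
  This recursion has a unique solution, which is positive, so we obtain
  a vertex. The vertices of~$Q$ thus correspond to the
  vectors~$z\in Z^{n_0}$. The count also shows that the
  equations~\eqref{deformed:eq} are linearly independent. Eliminating
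  them brings~$Q$ into the stated form with~$r=n_0r_0$, and~(i) holds.

  \emph{The value at a vertex.} Unrolling~\eqref{recursion} shows that
  the value of~$f$ at the vertex belonging to~$z$ is
  \begin{equation}\label{paths}
    \sum_{\text{paths }\pi}~\prod_{\text{arcs }e\text{ of }\pi}\kappa_{c(e)}
    \prod_{\text{nodes }i\text{ of }\pi}\frac1{\theta_{l(i)}+z_i}\;.
  \end{equation}
  For the moment, regard~$\theta$ and~$\kappa$ as indeterminates.
  Let~$\cR$ be the set of all rational functions
  $$\prod_{c=1}^\Lambda\kappa_c^{\,\alpha_c}\;\prod_{l\in J}\frac1{\theta_l+\hat z_l}
  \qquad\text{with }\alpha\in\{0,\dots,\Lambda\}^\Lambda,~
  J\subseteq\{1,\dots,\Lambda\},~\hat z\in Z^J\;.$$
  This set has constant size. It contains every summand
  of~\eqref{paths}, because the nodes of a path have different levels.
  It is also linearly independent over~$\Q$: the powers of one
  indeterminate~$\kappa_c$ are independent, so are the functions~$1$
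  and~$1/(\theta_l+\hat z)$ for~$\hat z\in Z$, and products of
  independent families in separate indeterminates are independent. We
  write~\eqref{paths} as~$\sum_{\psi\in\cR}n_\psi(z)\,\psi$,
  where~$n_\psi(z)\in\{0,\dots,N_0\}$ counts the paths with
  summand~$\psi$.

  Call~$\psi\in\cR$ \emph{bad} if it
  equals~$\kappa_c^{\,s-1}\prod_{j=1}^s(\theta_{l_j}+\hat z_j)^{-1}$,
  where~$l_1,\dots,l_s$ are the levels
  and~$(\hat z_1,\dots,\hat z_s)$ is a violating tuple in the
  description belonging to color~$c$. The path of a clause violated
  by~$z$ has a bad summand. Conversely, a path with this summand
  has~$s-1\ge1$ arcs, all of color~$c$. As the clauses of color~$c$ have
  disjoint scopes, it is the entire path of one such clause, and this
  clause is violated by~$z$. Hence~$z$ satisfies~$\Phi$ if and only
  if~$n_\psi(z)=0$ for all bad~$\psi$.

  \emph{The parameters.} It remains to choose~$\theta$ and~$\kappa$ such
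  that the map
  \begin{equation}\label{counts}
    \{0,\dots,N_0\}^\cR\to\Q,\qquad(n_\psi)_\psi\mapsto\sum_{\psi\in\cR}n_\psi\,\psi(\theta,\kappa)
  \end{equation}
  is injective. Take the difference of the sums belonging to two
  distinct vectors and multiply it
  by~$\prod_l\prod_{\hat z\in Z}(\theta_l+\hat z)$. By linear
  independence, the result is a nonzero integer polynomial. Its degree
  in each indeterminate is less than~$C_1$, and its coefficients have
  absolute value at most~$C_2N_0$, for integer constants~$C_1$
  and~$C_2$. Substitute~$\tau,\tau^{C_1},\tau^{C_1^2},\dots$ for
  the~$2\Lambda$ indeterminates. Different monomials become different
  powers of~$\tau$, so the value at~$\tau:=C_2N_0+1$ is nonzero. This
  choice makes~\eqref{counts} injective, and the resulting numbers
  have~$O(\log N)$ bits.

  Let~$\cT$ be the image of~\eqref{counts}, and let~$\cT^+$ be the image
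  of the vectors that vanish at all bad~$\psi$. Both sets can be listed
  in polynomial time, since~$|\cR|$ is constant. Now~(ii) is immediate,
  and~(iii) follows from injectivity.
\end{proof}

\begin{theorem}\label{theo_verify}
  Each of the following problems on a polyhedron given by~$m$
  inequalities of total encoding length~$L$ can be solved in
  time~$\varphi^m\poly(L)$. Under SETH, none of them can be solved in
  time~$(\varphi-\varepsilon)^m\poly(L)$ for any~$\varepsilon>0$.
  \begin{itemize}
  \item[(a)] Big-M verification, even under the promise that
    either~$M_d$ passes the test or~$2^mM_d$ fails it.
  \item[(b)] The optimal vertex problem.
  \item[(c)] Deciding whether a polytope in~$\R^r$ has a vertex at which
    more than~$r$ of the given inequalities are tight.
  \item[(d)] Counting the vertices of a polytope.
  \end{itemize}
\end{theorem}
\begin{proof}
  All four problems can be solved by listing the vertices. For the lower
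  bounds, let~$Q$, $f$, $\cT$, and~$\cT^+$ be as in
  Lemma~\ref{lem_deform}, let~$\delta>0$ be the smallest distance
  between two elements of~$\cT$, and fix~$t\in\cT^+$. We show that an
  algorithm for any of the four problems lets us decide whether~$Q$ has
  a vertex with~$f=t$, using at most four calls on polyhedra with at
  most~$m+2$ inequalities.

  For~(c), add the inequality~$f\le t$ to~$Q$. By property~(i), more
  than~$r$ inequalities are tight at a point of the resulting polytope
  exactly if this point is a vertex of~$Q$ with~$f=t$.

  For~(d), the number of vertices of~$Q$ with~$f>t'$ equals the number
  of vertices of~$Q\cap\{f\ge t'\}$ minus the number of vertices
  of~$Q\cap\{f=t'\}$. We compute it for~$t'=t-\delta/2$ and
  for~$t'=t+\delta/2$ and compare.

  For~(a) and~(b), we move a hyperplane just below~$\{f=t\}$ to
  infinity. Write~$f(\lambda)=f_1^\top\lambda+f_0$. By linear
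  programming, compute~$C\ge1$ with~$\mx{b-H\lambda}\le C$ on~$Q$.
  Put~$M_d:=C/\delta$ and~$\delta':=\delta/(2^{m+2}C)$, and let
  $$D:=\{(\lambda,\sigma)\mid H\lambda\le\sigma b,~~\sigma\ge0,~~
  f_1^\top\lambda+(f_0-t+\delta')\,\sigma=1\}\;.$$
  This is the intersection of the cone over~$Q$ with a hyperplane not
  containing the origin, so its vertices are its points on extreme rays
  of the cone. As~$0<\delta'<\delta$, these are the points
  $$\frac{(\lambda,1)}{f(\lambda)-t+\delta'}\;,\qquad
  \text{where $\lambda$ is a vertex of $Q$ with $f(\lambda)\ge t$.}$$
  If~$D$ is empty, which we can test directly, no vertex of~$Q$
  has~$f=t$. Otherwise, eliminating the equation brings~$D$ into the
  form~\eqref{dualpoly} with~$m+1$ inequalities and leaves all slacks
  unchanged. If no vertex of~$Q$ has~$f=t$, then~$\sigma\le1/\delta$ at
  all vertices of~$D$, and all slacks there are at most~$M_d$. If some
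  vertex of~$Q$ has~$f=t$, then~$D$ has a vertex at which the
  slack~$\sigma$ equals~$1/\delta'>2^{m+1}M_d$. An algorithm for~(a)
  distinguishes these cases, and so does an algorithm for~(b) applied to
  the function~$\sigma$.

  Now suppose that one of the four problems can be solved in
  time~$\varphi^{\alpha m}\poly(L)$ with~$0<\alpha<1$. Choose~$\eta>0$
  with~$\alpha':=\eta+\alpha(1+\eta)<1$, and let~$k\ge3$ be arbitrary.
  By the sparsification lemma~\cite{ip01,ipz01}, there is a
  constant~$\Gamma=\Gamma(k,\eta)$ such that any $k$-CNF formula
  with~$N$ variables can be rewritten, in time~$2^{\eta N}\poly(N)$, as
  a disjunction of at most~$2^{\eta N}$ $k$-CNF formulas in the same
  variables, in each of which every variable occurs in at most~$\Gamma$
  clauses. Apply Lemma~\ref{lem_deform} to each of these formulas and
  test all~$t\in\cT^+$. This decides $k$-SAT in time
  $$2^{\eta N}\varphi^{\alpha(1+\eta)N/\gamma}\poly(N)=2^{\alpha'N}\poly(N)\;.$$
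  Since~$\alpha'<1$ does not depend on~$k$, SETH fails.
\end{proof}

So, while some constant that cuts off no dual vertex can be written
down in polynomial time~\cite{buchheim23}, SETH implies that finding one
within a factor~$2^m$ of the smallest costs, in the worst case,
essentially as much as solving~\eqref{blp} itself.

\begin{remark}
  Our results on~\eqref{blp} carry over to the pessimistic scenario
  with~$B=0$, in which the follower maximizes~$d^\top y$ over~$S(x)$.
  The instances in Theorem~\ref{theo_converse}(b) have~$d=-q$, so the
  two scenarios agree on them. For the upper bounds, replace~$q$
  by~$(m\Delta\mx d+1)\,q-d$. Every circuit of~$W$ can be scaled to an
  integer vector~$e$ with~$\mx e\le\Delta$, so the new objective is
  negative on~$e$ exactly if~$(q^\top e,-d^\top e)$ is lexicographically
  negative. A feasible point is optimal if and only if no circuit is a
  feasible improving direction. The new follower therefore returns
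  precisely the pessimistic answers, and the format is unchanged. We
  make no such claim for pessimistic problems with~$B\neq0$.

  The saving in Theorem~\ref{theo_upper} does depend on the linearity of
  the follower's objective. A follower who minimizes~$\|y-x\|_2^2$
  over~$y\ge0$ returns~$y_j=\max\{x_j,0\}$. The
  constraints~$x\in[-1,1]^m$ and~$\sum_j(2y_j-x_j)\ge m$ then leave
  exactly the points~$x\in\{-1,1\}^m$, so that~$m$ integer variables are
  needed by the proof of Theorem~\ref{theo_integer}. One binary variable
  per inequality is thus the right price for a convex quadratic
  follower, whereas for a linear one it is~$\log_2\varphi$.
\end{remark}

\end{document}
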